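# A short convergence proof for two-step projection methods for generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhang, Qian and Xu (2012) proved global convergence of a prediction–correction method for the quasi-variational inequality (QVI) associated with a generalized Nash equilibrium problem. We give a short, self-contained proof for a family of such methods, treating two line searches and a range of correction directions together. We assume that the mapping is co-coercive, that the closed convex feasible sets vary continuously, and that some point common to these sets solves the variational inequality on their union. For admissible parameters, the iterates are bounded and every accumulation point solves the QVI. The proof uses only the characterization of the projection and one inequality obtained by completing a square. We also give conditions under which the whole sequence converges, and an example showing that in general it need not.

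*Keywords:* Generalized Nash equilibrium; Quasi-variational inequalities; Two-step methods; Projection methods; Co-coercivity

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), the decisions of the other players affect both what a player pays and what that player is allowed to do. The model originates with Debreu (1952) and Arrow and Debreu (1954). For smooth convex players it is equivalent to a quasi-variational inequality (QVI); see Bensoussan (1974) and Harker (1991). Among the available algorithms, three groups provide the context for this note.

1. Optimization and relaxation methods work with the Nikaido–Isoda function (Uryasev and Rubinstein, 1994; von Heusinger and Kanzow, 2009).
2. Newton methods (Facchinei et al., 2009) and decoupling methods (Jardim et al., 2026) solve a sequence of linearized problems or ordinary variational inequalities.
3. Two-step projection methods compute a trial point by projection and use it to choose the direction of a second projection. Zhang et al. (2010) gave two such methods for the QVI. Han et al. (2012) combined two correction directions and proved global convergence for co-coercive mappings. Nguyen et al. (2014) developed this combination for a line search needing only one projection. For extensions to quasi-equilibrium problems, see Strodiot et al. (2013), Chen et al. (2018) and Van et al. (2018).

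Our subject is the convergence theorem of Han et al. (2012). The closest other works are Zhang et al. (2010) and Nguyen et al. (2014). Analyses in this literature commonly estimate each direction separately. They then distinguish cases according to whether the line-search steps tend to zero, using auxiliary facts on how a projection varies with the step length or with the set. The proof below needs none of these steps. Its ingredients are classical. Obtaining a direction by adding elementary inequalities is the idea of He (1997); see also Solodov and Tseng (1996) and Sun (1996). The completion of the square is a standard use of co-coercivity; see, e.g., Zhu and Marcotte (1996).

The note contributes the following.

1. We give one short proof for both line searches and all the directions considered. It shows that the iterates are bounded and accumulate only at solutions. The hypotheses are co-coercivity, continuity of the feasible sets, and the common-solution condition of Zhang et al. (2010). The customary requirement that every point belong to its own feasible set is not needed.
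2. We give additional conditions under which the whole sequence converges, and show by an example that it can fail to converge for a general QVI under these hypotheses.

One qualification concerns the sources. Only the abstract and introduction of Han et al. (2012) were available for this note, and the details of the earlier algorithms, assumptions and proofs are recalled from memory. Theorem 5.1 is therefore stated for a family designed to contain their method, with the line search, weights and step length left free. It has not been compared with their printed statement.

Sections 2 and 3 set out the problem and the tools. Section 4 presents the method, Section 5 the convergence theorem, and Section 6 the example. Section 7 concludes. The entire proof of the theorem is in Appendix A, and the supplementary results are proved in Appendix B.

## 2. The GNEP and its QVI formulation

There are $N$ players. Given the strategies $x^{-i}$ of the others, player $i$ minimizes a differentiable convex function $f_i(\cdot,x^{-i})$ over a closed convex set $K_i(x^{-i})$. Put

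$$F(x)=\big(\nabla_{x^i}f_i(x)\big)_{i=1}^N,\qquad K(x)=\prod_{i=1}^N K_i(x^{-i}).\tag{2.1}$$

By the first-order optimality conditions, $x$ is an equilibrium exactly when

$$x\in K(x),\qquad \langle F(x),w-x\rangle\ge0\quad\text{for all }w\in K(x).\tag{2.2}$$

We study the QVI (2.2) without assuming the structure (2.1). Throughout, $X\subseteq\mathbb R^n$ is nonempty, closed and convex, $F:X\to\mathbb R^n$, and $K(x)$ is a nonempty closed convex subset of $X$ for each $x\in X$.

## 3. Preliminaries

The Euclidean projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies

$$\langle v-P_C(v),\,P_C(v)-w\rangle\ge0\qquad(v\in\mathbb R^n,\ w\in C).\tag{3.1}$$

Following Zhang et al. (2010), define

$$S=\bigcap_{x\in X}K(x),\qquad \bar S=\bigcup_{x\in X}K(x),\qquad S^*=\{x\in S:\langle F(x),v-x\rangle\ge0\ \text{ for all }v\in\bar S\}.$$

**Assumption (H).**

(a) $S^*\neq\emptyset$.

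(b) $F$ is co-coercive with modulus $\mu>0$, that is,
$$\langle F(u)-F(v),u-v\rangle\ge\mu\|F(u)-F(v)\|^2\qquad(u,v\in X).$$

(c) $K$ is continuous. That is, its graph is closed, and whenever $x_k\to x$ in $X$ and $w\in K(x)$, there are $w_k\in K(x_k)$ with $w_k\to w$.

By (b) and the Cauchy–Schwarz inequality, $F$ is Lipschitz continuous with constant $1/\mu$. The only other fact about $F$ that the theorem needs is the following.

**Lemma 3.1.** *Under (H), for $x^*\in S^*$, $u\in X$ and $v\in\operatorname{conv}\bar S$,*

$$\langle F(u),v-x^*\rangle\ge-\frac{\|u-v\|^2}{4\mu}.\tag{3.2}$$

## 4. The algorithm and its properties

**Algorithm 4.1.**

*Step 0 (Initialization).* Choose $\bar\tau>0$, $l,c\in(0,1)$, $\gamma\in(0,2)$ and $\lambda\in[0,1]$ such that

$$\kappa:=\lambda\Big(1-\frac{\bar\tau}{4\mu}\Big)+(1-\lambda)(1-c)>0.$$

For example, $\bar\tau<4\mu$ suffices. Choose $\delta\in(0,\gamma\kappa]$, a bounded sequence $\theta_k\ge0$, and $x_0\in\bar S$. Set $k=0$.

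*Step 1 (Prediction).* Use either the rule $(\tau_k,\beta_k)=(\bar\tau l^m,1)$ or the rule $(\tau_k,\beta_k)=(\bar\tau,l^m)$. Take the least integer $m\ge0$ for which

$$z_k=P_{K(x_k)}\big(x_k-\tau_kF(x_k)\big),\qquad r_k=x_k-z_k,\qquad y_k=x_k-\beta_kr_k$$

satisfy

$$\tau_k\langle F(x_k)-F(y_k),r_k\rangle\le c\|r_k\|^2.\tag{4.1}$$

If $r_k=0$, stop.

*Step 2 (Correction).* Put

$$g_k=r_k-(1-\theta_k)\tau_kF(x_k)+\frac{\tau_k}{\beta_k}F(y_k),\qquad d_k=\lambda r_k+(1-\lambda)g_k,$$

$$\varphi_k=\Big(1-\frac{\lambda\tau_k}{4\mu}\Big)\|r_k\|^2-(1-\lambda)\tau_k\langle F(x_k)-F(y_k),r_k\rangle.$$

Choose any $s_k$ with $\delta\|r_k\|^2\le s_k\le\gamma\varphi_k$, and set

$$x_{k+1}=P_{K(x_k)}\Big(x_k-\frac{s_k}{\|d_k\|^2}\,d_k\Big).$$

Increase $k$ by one and return to Step 1.

**Remark 4.2.** The first rule projects once for each trial value of $m$, and the second projects once per line search. For $\theta_k=0$ and $\beta_k=1$, $g_k$ is the projection and contraction direction of He (1997). For $\theta_k=1$ it is $r_k+(\tau_k/\beta_k)F(y_k)$, the form used by Zhang et al. (2010). Taking $\lambda>0$ gives the combined directions for which co-coercivity is used. Both $s_k=\gamma\kappa\|r_k\|^2$ and $s_k=\gamma\varphi_k$ are admissible. If $x\in K(x)$ for all $x\in X$, then $\bar S=X$, so every starting point in $X$ is allowed.

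**Lemma 4.3.** *Under (H), Algorithm 4.1 is well defined. At every iteration,*

$$\tau_k\beta_k\ge\min\{\bar\tau,\,lc\mu\},\tag{4.2}$$

*and, for every $x^*\in S^*$,*

$$\langle d_k,x_k-x^*\rangle\ge\varphi_k\ge\kappa\|r_k\|^2.\tag{4.3}$$

## 5. Global convergence

**Theorem 5.1.** *Suppose that (H) holds. Then Algorithm 4.1 either stops at a solution of (2.2) or generates a bounded sequence $\{x_k\}$ with $r_k\to0$, every accumulation point of which solves (2.2). If some accumulation point lies in $S^*$, the whole sequence converges to it.*

**Corollary 5.2.** *Under (H), an infinite sequence generated by Algorithm 4.1 converges to a solution of (2.2) in each of the following cases:*

*(i) $F$ is strictly monotone;*

*(ii) $K$ is constant;*

*(iii) $K$ has the product form (2.1), and $x\in K(x)$ for all $x\in X$.*

In case (iii), the proof shows that the hypotheses, including the standing inclusion $K(x)\subseteq X$, force $K\equiv X$. Omitting the condition $x\in K(x)$ is therefore what allows Theorem 5.1 to cover games whose feasible sets actually move.

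## 6. An example

For a general QVI, the conclusion about accumulation points cannot be improved to convergence.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and write $x=(u,h)$. Let $e=(0,1)$, $h_0=\exp(-5)$ and $X=\mathbb C\times[0,h_0]$. Put $\varepsilon=\varepsilon(h)=h\log(1/h)$, with $\varepsilon(0)=0$, and

$$M=\max\{|u|,1\},\qquad a=\frac{h(1-\varepsilon^2)}{M^2},\qquad b=\Big(\frac{\varepsilon^2(1-\varepsilon^2)}{M^2}-a^2\Big)^{1/2}.$$

Define

$$p(x)=\big((a-\mathrm ib)u,\ \varepsilon^2\big),\qquad K(x)=\operatorname{conv}\{0,\ x,\ x-2p(x)\},\qquad F\equiv e/\bar\tau.$$

**Proposition 6.1.** *These data satisfy (H), and $x\in K(x)$ for all $x\in X$. For every admissible choice of the other parameters, Algorithm 4.1 started at $x_0=(2,h_0)$ generates a sequence whose accumulation points form a circle.*

The iterates spiral slowly, as in the familiar examples of nonconvergent descent methods (see Absil et al., 2005). Here the rotation comes from the moving feasible set.

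## 7. Conclusions

Under (H), the estimate behind the two-step method is a weighted sum of the projection inequality and three instances of (3.2). The same projection inequality then identifies the accumulation points as solutions. Convergence of the whole sequence requires a further hypothesis, such as one of those in Corollary 5.2.

## Appendix A. Proof of the convergence theorem

**Proof of Lemma 3.1.** The inequality $\langle F(x^*),v-x^*\rangle\ge0$ extends from $\bar S$ to its convex hull. With $\Delta=F(u)-F(x^*)$, we therefore have

$$\langle F(u),v-x^*\rangle\ge\langle\Delta,u-x^*\rangle+\langle\Delta,v-u\rangle\ge\mu\|\Delta\|^2-\|\Delta\|\,\|u-v\|\ge-\frac{\|u-v\|^2}{4\mu}.\qquad\square$$

**Proof of Lemma 4.3.** Suppose inductively that $x_k\in\bar S$, and drop the index $k$. In every trial, $x,y,z\in\operatorname{conv}\bar S\subseteq X$. The left side of (4.1) is at most $\tau\beta\|r\|^2/\mu$, so the test is passed whenever $\tau\beta=\bar\tau l^m\le c\mu$. Hence the search is finite and (4.2) holds.

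By (3.1),

$$\langle r-\tau F(x),z-w\rangle\ge0\qquad(w\in K(x)).\tag{A.1}$$

Apply (A.1) with $w=x^*$, and (3.2) with $(u,v)=(x,z)$, $(y,y)$ and $(x,x)$:

$$\begin{aligned}
\langle r-\tau F(x),x-x^*\rangle&\ge\|r\|^2-\tau\langle F(x),r\rangle,\\
\langle F(x),x-x^*\rangle&\ge\langle F(x),r\rangle-\|r\|^2/(4\mu),\\
\langle F(y),x-x^*\rangle&\ge\beta\langle F(y),r\rangle,\\
\langle F(x),x-x^*\rangle&\ge0.
\end{aligned}$$

Adding these with weights $1$, $\lambda\tau$, $(1-\lambda)\tau/\beta$ and $(1-\lambda)\theta\tau$ gives $\langle d,x-x^*\rangle\ge\varphi$. Also $\varphi\ge\kappa\|r\|^2$, by (4.1) and $\tau\le\bar\tau$. Thus, if $r\ne0$, then $d\ne0$, an admissible $s$ exists, and $x_{k+1}\in K(x_k)\subseteq\bar S$ is defined. $\square$

**Proof of Theorem 5.1.** If $r_k=0$, then $x_k=z_k\in K(x_k)$, and (A.1) reduces to (2.2). Suppose that the algorithm does not stop. Any $x^*\in S^*$ lies in $K(x_k)$, so nonexpansiveness and (4.3) give

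$$\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\ge\frac{s_k(2\varphi_k-s_k)}{\|d_k\|^2}\ge(2-\gamma)\delta\kappa\,\frac{\|r_k\|^4}{\|d_k\|^2}.\tag{A.2}$$

Hence $\|x_k-x^*\|$ decreases, $\{x_k\}$ is bounded, and $\|r_k\|^2/\|d_k\|\to0$. Since $F$ is Lipschitz and $\|z_k-x^*\|\le\|x_k-\tau_kF(x_k)-x^*\|$, the sequences $\{z_k\}$ and $\{y_k\}$ are bounded. By (4.2), both $\tau_k\le\bar\tau$ and $\beta_k\le1$ are bounded away from zero. So $\{d_k\}$ is bounded, and $r_k\to0$.

Let $x_k\to\bar x$ along a subsequence. Then $z_k\to\bar x$ along it, so $\bar x\in K(\bar x)$ by (H)(c). Given $w\in K(\bar x)$, choose $w_k\in K(x_k)$ with $w_k\to w$. By (A.1), with limits taken along the subsequence,

$$\langle F(\bar x),w-\bar x\rangle=\lim\,\langle F(x_k),w_k-z_k\rangle\ge\lim\,\tau_k^{-1}\langle r_k,w_k-z_k\rangle=0.$$

Thus $\bar x$ solves (2.2). If $\bar x\in S^*$, then $\|x_k-\bar x\|$ decreases by (A.2) and has a subsequence tending to zero, so $x_k\to\bar x$. $\square$

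## Appendix B. Proofs of the supplementary results

**Proof of Corollary 5.2.** Let $\bar x$ be an accumulation point and let $x^*\in S^*$. It suffices to show that $\bar x\in S^*$.

(i) We have $\langle F(\bar x),x^*-\bar x\rangle\ge0$ and $\langle F(x^*),\bar x-x^*\rangle\ge0$. Adding these and using strict monotonicity gives $\bar x=x^*$.

(ii) In this case $S^*$ is the solution set of (2.2).

(iii) Let $x\in X$. The product $K(x)$ contains $x$ and $x^*$, so $(x^i,(x^*)^{-i})\in K(x)\subseteq X$. This point lies in its own feasible set, so $x^i\in K_i((x^*)^{-i})$ for every $i$. Hence $X=K(x^*)$, which is a product. For $x,v\in X$ we now have $(v^i,x^{-i})\in X$, and so $v^i\in K_i(x^{-i})$ for every $i$. Thus $K(x)=X$, and (ii) applies. $\square$

**Proof of Proposition 6.1.** *The assumptions.* The function $t\log^2(1/t)$ increases on $(0,h_0]$ and is less than $1/4$ there. Hence $\varepsilon^2\le h/4$. Also $\varepsilon\ge5h$, so $0\le a\le\varepsilon/(5M)$. It follows that $b$ is real, with $\varepsilon/(2M)\le b\le\varepsilon$.

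The three points defining $K(x)$ lie in $X$ and depend continuously on $x$, which gives (H)(c). A constant mapping is co-coercive with every modulus, and $0\in S^*$.

*One iteration.* Let $|u|\ge1$ and $h>0$, and write $p=p(x)$. The definitions give

$$\langle p,x\rangle=h=\langle e,x\rangle,\qquad\|p\|^2=\varepsilon^2=\langle e,p\rangle.$$

Thus $p=P_Le$, where $L=\operatorname{span}\{x,p\}$. Since $K(x)\subseteq L$, we have $P_{K(x)}=P_{K(x)}\circ P_L$.

The test (4.1) is passed at $m=0$. Hence $r=p\ne0$ and $d=p+qe$, where $q=(1-\lambda)\theta\ge0$. Since $P_Ld=(1+q)p$ and $s\le\gamma\varphi<2\|p\|^2$, the number $\eta=(1+q)s/\|d\|^2$ lies in $(0,2)$. The next iterate is therefore $x-\eta p$, that is,

$$u_+=(1-\eta a+\mathrm i\eta b)u,\qquad h_+=h-\eta\varepsilon^2\in[h/2,h).$$

*The radius.* Since $a|u|\le h$,

$$|u|-|u_+|\le\eta h=\frac{h-h_+}{h\log^2(1/h)}\le\int_{h_+}^{h}\frac{dt}{t\log^2(1/t)}.$$

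The integral over $(0,h_0]$ equals $1/5$. By induction, $|u_k|\ge9/5$ and $h_k>0$ for all $k$, and the algorithm never stops. By (A.2), $\|x_k\|$ decreases, so $|u_k|<3$. By Theorem 5.1, $5h_k\le\varepsilon(h_k)=\|r_k\|\to0$. Consequently $|u_k|$ tends to some $R\ge9/5$.

*The angle.* In one iteration, the argument of $u$ increases by $\omega=\arctan\big(\eta b/(1-\eta a)\big)$. These increments tend to zero. We have $\arctan t\ge t/2$ on $[0,1]$, and $\varepsilon(t)\ge\varepsilon(h)/2$ on $[h_+,h]$. Therefore

$$\omega\ge\frac{\eta b}{2}\ge\frac{\eta\,\varepsilon(h)}{12}=\frac{h-h_+}{12\,\varepsilon(h)}\ge\frac1{24}\int_{h_+}^{h}\frac{dt}{t\log(1/t)}.$$

The integral over $(0,h_0]$ diverges, so the increments have infinite sum. The set of accumulation points is thus $\{(u,0):|u|=R\}$. $\square$
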